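\documentclass[12pt,leqno]{article}

\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bd}{{\boldsymbol{d}}}
\newcommand{\tbd}{\widetilde{\bd}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bD}{{\boldsymbol{D}}}
\newcommand{\bH}{{\boldsymbol{H}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bL}{{\boldsymbol{L}}}
\newcommand{\bQ}{{\boldsymbol{Q}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bPsi}{{\boldsymbol{\Psi}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\hbtheta}{\widehat{\btheta}}
\newcommand{\tbtheta}{\widetilde{\btheta}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\bcB}{\boldsymbol{\mathcal B}}
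\newcommand{\bcW}{\boldsymbol{\mathcal W}}
\newcommand{\hbcM}{\widehat{\boldsymbol{\mathcal M}}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Def}[Lem]{Definition.}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
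{\bfseries\Large A short proof of the change detection theorems\\[1mm]
for the Cox--Ingersoll--Ross model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Pap and Szab\'o constructed a CUSUM procedure for detecting a change in the drift of a Cox--Ingersoll--Ross process observed on $[0,T]$. They showed that the test process tends to a Brownian bridge if there is no change, and that under a single change the statistic grows linearly and locates the change with a stochastically bounded error. We derive all three results from one oscillation bound, whose proof uses It\^o's formula, Doob's inequality and a first-order linear differential equation. The argument treats both drift parameters at once and needs no moments of the initial value. It also reduces the remainder in the consistency theorem from $\OO_{\PP}(T^{1-\gamma})$, $\gamma<1/4$, to $\OO_{\PP}(T^{1/2})$.
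\end{abstract}

\section{Introduction}

The Cox--Ingersoll--Ross (CIR) process is the nonnegative solution of
\begin{equation}\label{CIR}
\dd X_t=(a-bX_t)\,\dd t+\sigma\sqrt{X_t}\,\dd W_t,\qquad t\geq0,
\end{equation}
with positive constants $a,b,\sigma$ and a standard Wiener process $W$. It has served as a model of interest rates since \citet{CIR}. A continuous record determines $\sigma$ through its quadratic variation, so statistical questions concern the drift parameter $\btheta:=(a,b)^\top$.

\citet{PS} proposed a test for a change in $\btheta$ and found its limit when no change occurs (their Theorem 4.1; we refer throughout to the arXiv version). Their main results describe the procedure under the alternative. They give the linear growth of the statistic (Theorems 5.1 and 7.1) and the $\OO_{\PP}(1)$ error of the change-point estimator (Theorem 6.1). The proof is related to that of \citet{PS13} for integer-valued autoregressions, and it is the only one we know of. It uses the ergodic theorem, Harris recurrence to restart that theorem at the change, explicit covariances of $X$ and $X^2$, the law of the iterated logarithm, and the H\'ajek--R\'enyi type inequality of \citet{KL} together with a continuous-time version of it.

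Similar questions have been studied for other diffusions. \citet{NN12,NN} obtained Brownian bridge limits and consistency for score-based tests in ergodic models. For generalized Ornstein--Uhlenbeck processes, \citet{DFKK} found the null limit of the likelihood ratio test, and \citet{CMN} obtained $\OO_{\PP}(1)$ errors for least squares and likelihood estimators of the change point, under assumptions on the eigenvalues of the design matrices.

The testing problem is as follows. Fix $\rho\in(0,1)$ and put $\tau:=\rho T$. We observe $(X_t)_{t\in[0,T]}$, which solves \eqref{CIR} with the drift parameter
\[
\btheta_t:=\begin{cases}\btheta'=(a',b')^\top,& t\leq\tau,\\ \btheta''=(a'',b'')^\top,& t>\tau,\end{cases}
\]
where $a',b',a'',b''>0$. The hypotheses are
\[
\mathrm H_0:\ \btheta'=\btheta''\qquad\text{and}\qquad \mathrm H_{\mathrm A}:\ \btheta'\neq\btheta''.
\]
The initial value $X_0$ is any nonnegative random variable that is independent of $W$ and does not depend on $T$.

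We prove the four theorems above without any of the tools just listed. The point is that the centered time integral of $X^k$ solves a stable linear differential equation, forced by a martingale and by the centered time integral of $X^{k-1}$. By induction, its oscillation over an interval of length $r\geq1$ is of order $\sqrt r$ in mean, wherever the interval lies. Under $\mathrm H_{\mathrm A}$ the statistic is a deterministic tent function plus an error controlled by such oscillations. The interval $[0,T]$ then gives consistency, and the intervals centered at $\tau$ give the error of the change-point estimator.

The statistics, the limit $\tbtheta$ of the estimator and the tent function are taken from \citet{PS}; a piecewise linear limit also appears in \citet{NN}. Reducing time integrals to martingales by means of the generator is classical \citep[see][]{Bh}, and the triangular action of the generator on polynomials is the basis of the theory of polynomial processes \citep{CKT}. Comparing a linear loss with the fluctuations near $\tau$ is the usual way to study a change-point estimator \citep[see][]{Bai}, and our version is an integral form of the peeling argument in \citet[Theorem 3.2.5]{VW}. Our contribution is the reduction of all the theorems to Proposition \ref{pro:osc}, and the short proof of that proposition.

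Section 2 states the oscillation bound. Sections 3 and 4 recall the estimators and the test process and treat $\mathrm H_0$. Consistency is proved in Section 5 and the change point is estimated in Section 6. Section 7 reads off the results for $b$, and Section 8 proves the oscillation bound. Theorems 4.1, 5.1, 6.1 and 7.1 have the same numbers as their counterparts in \citet{PS}.

\subsection{Notations}

We write $\NN$ for the positive integers, $\wedge$ and $\vee$ for minimum and maximum, and $\bone_1,\bone_2$ for the standard basis of $\RR^2$. The Euclidean norm and the associated operator norm are both $\|\cdot\|$. If $J$ is a compact interval, $|J|$ is its length and
\[
\osc_J Y:=\sup_{s,t\in J}\|Y_t-Y_s\|.
\]
We always take $T\geq1$, and limits refer to $T\to\infty$. The dependence of a process on $T$ is mostly suppressed. The relation $U_T=\OO_{\PP}(g(T))$ says that the family $(U_T/g(T))_{T\geq1}$ is tight. The arrows $\stoch$ and $\distr$ stand for convergence in probability and in distribution, the latter in the uniform topology in the case of processes. The filtration $(\mathcal F_t)$ is such that $W$ is an $(\mathcal F_t)$-Wiener process and $X_0$ is $\mathcal F_0$-measurable. Constants $C$ may change from line to line, but never depend on $T$, on a time point or on an interval.

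\section{Preliminaries}

Equation \eqref{CIR} has a pathwise unique strong solution, which is continuous and nonnegative \citep[Example IV.8.2]{IW}. Solving it first on $[0,\tau]$ and then on $[\tau,T]$ defines $X$.

It suffices to prove our theorems for bounded $X_0$. Indeed, for large $n$ let $\PP_n:=\PP(\,\cdot\mid X_0\leq n)$. As the condition belongs to $\mathcal F_0$, the process $W$ is a Wiener process under $\PP_n$ and $X$ solves the same equation. Moreover, $|\PP(B)-\PP_n(B)|\leq\PP(X_0>n)$ for every event $B$. Hence tightness, or convergence in distribution to a given limit, holds under $\PP$ if it holds under every $\PP_n$. \emph{From now on $X_0$ is bounded.}

For $\btheta=(a,b)^\top$ define the numbers $m_k=m_k(\btheta)$ by
\begin{equation}\label{eq:m}
m_0=1,\qquad b\,m_k=\alpha_k m_{k-1},\qquad\text{where}\quad \alpha_k:=a+\tfrac12(k-1)\sigma^2,\quad k\in\NN.
\end{equation}
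These are the moments of a Gamma variable $X_\infty$ with shape $2a/\sigma^2$ and rate $2b/\sigma^2$. (This is the stationary law of \eqref{CIR}, but we do not use that fact.) Put
\[
\bQ(\btheta):=\begin{bmatrix}1&-m_1\\-m_1&m_2\end{bmatrix},\qquad
\bI(\btheta):=\sigma^2\begin{bmatrix}m_1&-m_2\\-m_2&m_3\end{bmatrix}.
\]
Both matrices are positive definite, because their quadratic forms are $\EE[(z_1-z_2X_\infty)^2]$ and $\sigma^2\EE[X_\infty(z_1-z_2X_\infty)^2]$.

\begin{Def}
A continuous scalar, vector or matrix valued process $(Y_t)_{t\in[0,T]}$, given for each $T\geq1$, is called \emph{diffusive} if
\[
\EE(\osc_JY)\leq C\sqrt{1+|J|}\qquad\text{for all $T\geq1$ and all compact intervals $J\subset[0,T]$.}
\]
\end{Def}

Sums, fixed linear images and the stopped versions $Y_{t\wedge\tau}$ of diffusive processes are diffusive. By Markov's inequality, a diffusive process with $Y_0=0$ satisfies
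\begin{equation}\label{eq:sup}
\sup_{0\leq t\leq T}\|Y_t\|=\OO_{\PP}(T^{1/2}).
\end{equation}
The next proposition, proved in Section \ref{sec:details}, is the only estimate we need.

\begin{Pro}\label{pro:osc}
Under either hypothesis and for every $k\in\NN$, the processes
\[
N^{(k)}_t:=\sigma\int_0^tX_s^{k-1/2}\,\dd W_s\qquad\text{and}\qquad
A^{(k)}_t:=\int_0^t\bigl(X_s^k-m_k(\btheta_s)\bigr)\,\dd s
\]
are diffusive.
\end{Pro}

Under $\mathrm H_0$, and only there, we also use the martingale central limit theorem.

\begin{Thm}{\bf\citep[special case of][Theorem 7.1.4]{EK}}\label{thm:MCLT}
Let $(\bL^{(T)}_u)_{u\in[0,1]}$ be continuous $\RR^2$-valued local martingales starting from zero, and let $\bSigma$ be a deterministic positive definite matrix. If $\langle\bL^{(T)}\rangle_u\stoch u\bSigma$ for each $u\in[0,1]$, then $\bL^{(T)}\distr\bSigma^{1/2}\bcW$, where $\bcW$ is a two-dimensional standard Wiener process.
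\end{Thm}

\section{Construction of the parameter estimators}

Let $\bv_s:=(1,-X_s)^\top$, so that the drift of $X$ at time $s$ is $\bv_s^\top\btheta_s$. The estimator of \citet{PS} is
\[
\hbtheta_T:=\bQ_T^{-1}\bd_T,\qquad\text{where}\quad
\bQ_t:=\int_0^t\bv_s\bv_s^\top\,\dd s,\quad \bd_t:=\int_0^t\bv_s\,\dd X_s.
\]
Substituting the equation of $X$ gives
\begin{equation}\label{eq:d}
\bd_t=\int_0^t\bv_s\bv_s^\top\btheta_s\,\dd s+\tbd_t,\qquad\text{where}\quad
\tbd_t:=\bigl(N^{(1)}_t,-N^{(2)}_t\bigr)^\top.
\end{equation}
The quadratic variation of $\tbd$ is $\bI_t:=\sigma^2\int_0^tX_s\bv_s\bv_s^\top\,\dd s$.

For $t>0$ the matrices $\bQ_t$ and $\bI_t$ are almost surely positive definite. If one of them is singular, then $X$ takes at most two values on $[0,t]$ and so is constant there. Its quadratic variation $\sigma^2\int_0^tX_s\,\dd s$ then vanishes, so $X=0$ on $[0,t]$. This contradicts \eqref{CIR}, since $a',a''>0$.

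By Proposition \ref{pro:osc}, applied entry by entry,
\begin{equation}\label{eq:three}
\tbd_t,\qquad \bD_t:=\bQ_t-\int_0^t\bQ(\btheta_s)\,\dd s\qquad\text{and}\qquad
\bI_t-\int_0^t\bI(\btheta_s)\,\dd s\qquad\text{are diffusive.}
\end{equation}

\section{Construction of the test process}

The residual process is $\hM^{(T)}_t:=X_t-X_0-\int_0^t\bv_s^\top\hbtheta_T\,\dd s$, and the estimated score is
\[
\bS_t:=\begin{bmatrix}\hM_t^{(T)}\\[1mm] \int_0^t(-X_s)\,\dd\hM^{(T)}_s\end{bmatrix}
=\bd_t-\bQ_t\hbtheta_T,\qquad t\in[0,T].
\]
The test process is its normalized version $\hbcM^{(T)}_u:=\bI_T^{-1/2}\bS_{uT}$, $u\in[0,1]$.

\begin{Thm}\label{thm:H0}
Under $\mathrm H_0$, the process $\hbcM^{(T)}$ converges in distribution to a two-dimensional standard Brownian bridge.
\end{Thm}

\noindent{\bf Proof.}
Write $\btheta$ for the common parameter. By \eqref{eq:d} we have $\bd_t=\bQ_t\btheta+\tbd_t$, and therefore
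\[
\hbcM^{(T)}_u=(\bI_T/T)^{-1/2}\bigl(\bL^{(T)}_u-\bQ_{uT}\bQ_T^{-1}\bL^{(T)}_1\bigr),
\qquad\text{where}\quad\bL^{(T)}_u:=T^{-1/2}\tbd_{uT}.
\]
By \eqref{eq:three} and \eqref{eq:sup}, $\bQ_{uT}/T\stoch u\bQ(\btheta)$ and $\langle\bL^{(T)}\rangle_u=\bI_{uT}/T\stoch u\bI(\btheta)$, uniformly in $u\in[0,1]$. In particular, $\bQ_{uT}\bQ_T^{-1}$ tends to $u$ times the identity, uniformly in probability. Theorem \ref{thm:MCLT} and Slutsky's lemma give $\hbcM^{(T)}\distr(\bcW_u-u\bcW_1)_{u\in[0,1]}$.
\proofend

\subsection{Testing procedures}

A one-sided test compares the maximum or the minimum of a coordinate of $\hbcM^{(T)}$ with the corresponding quantile for a Brownian bridge. A two-sided test uses the maximal absolute value. By Theorem \ref{thm:H0} these tests have the prescribed asymptotic level. The two coordinates are asymptotically independent, so testing each at level $1-\sqrt{1-\alpha}$ gives the overall level $\alpha$.

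\section{Asymptotic consistency of the test}

Write $\bQ':=\bQ(\btheta')$ and $\bQ'':=\bQ(\btheta'')$, and set
\[
\bH:=\bigl((\rho\bQ')^{-1}+((1-\rho)\bQ'')^{-1}\bigr)^{-1},\qquad
\bPsi:=\bH(\btheta'-\btheta''),\qquad
\Lambda_t:=\frac t\rho\wedge\frac{T-t}{1-\rho}.
\]
The matrix $\bH$ is positive definite. The tent function $\Lambda$ vanishes at $0$ and $T$, and its maximum is $\Lambda_\tau=T$.

\begin{Thm}\label{thm:cons}
For all $\btheta',\btheta''\in(0,\infty)^2$,
\begin{equation}\label{eq:tent}
\sup_{0\leq t\leq T}\|\bS_t-\Lambda_t\bPsi\|=\OO_{\PP}(T^{1/2}).
\end{equation}
In particular, if $b'=b''$ and $\psi:=(a'-a'')\bone_1^\top\bH\bone_1$, then
\[
\sup_{0\leq t\leq T}\hM^{(T)}_t=T(\psi\vee0)+\OO_{\PP}(T^{1/2}),\qquad
\inf_{0\leq t\leq T}\hM^{(T)}_t=T(\psi\wedge0)+\OO_{\PP}(T^{1/2}).
\]
\end{Thm}

\begin{Rem}\label{rem:sign}
Theorem 5.1 of \citet{PS} states that the supremum equals $T\psi+\OO_{\PP}(T^{1-\gamma})$ for $0<\gamma<1/4$. For $a'>a''$ this follows from the first formula. For $a'<a''$ we have $\psi<0$, while the supremum is at least $\hM^{(T)}_0=0$. Their statement must then be read with the infimum, in line with their one-sided tests, and it follows from the second formula.
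\end{Rem}

\noindent{\bf Proof.}
By the definition of $\bPsi$, the two expressions
\[
\tbtheta:=\btheta'-(\rho\bQ')^{-1}\bPsi=\btheta''+((1-\rho)\bQ'')^{-1}\bPsi
\]
agree. Thus $\bQ(\btheta_s)(\btheta_s-\tbtheta)$ equals $\bPsi/\rho$ for $s\leq\tau$ and $-\bPsi/(1-\rho)$ for $s>\tau$, and its integral over $[0,t]$ is $\Lambda_t\bPsi$. Hence \eqref{eq:d} gives
\begin{equation}\label{eq:R}
\bd_t-\bQ_t\tbtheta=\Lambda_t\bPsi+\bR_t,
\end{equation}
where
\[
\bR_t:=\tbd_t+\bD_{t\wedge\tau}(\btheta'-\tbtheta)+(\bD_t-\bD_{t\wedge\tau})(\btheta''-\tbtheta).
\]
By \eqref{eq:three} and \eqref{eq:sup}, $\bR$ is diffusive and $\bQ_T/T\stoch\rho\bQ'+(1-\rho)\bQ''$. This limit is invertible, so $(\bQ_T/T)^{-1}=\OO_{\PP}(1)$. (For $T$ in a bounded range, use $\|\bQ_T^{-1}\|\leq\|\bQ_\rho^{-1}\|$, where the right side does not depend on $T$.) Taking $t=T$ in \eqref{eq:R}, we obtain
\[
\bxi_T:=T^{1/2}(\hbtheta_T-\tbtheta)=(\bQ_T/T)^{-1}\,T^{-1/2}\bR_T=\OO_{\PP}(1).
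\]
Subtracting $\bQ_t(\hbtheta_T-\tbtheta)$ from \eqref{eq:R} gives
\[
\bS_t-\Lambda_t\bPsi=\bR_t-T^{-1/2}\bQ_t\,\bxi_T.
\]
The process $T^{-1/2}\bQ_t$ is also diffusive, because $\osc_J\bQ\leq\osc_J\bD+C|J|$ and $T^{-1/2}|J|\leq|J|^{1/2}$. Put $\eta_T:=1+\|\bxi_T\|$ and $w(J):=\osc_J\bR+T^{-1/2}\osc_J\bQ$. We have shown that, for all compact intervals $J\subset[0,T]$ simultaneously,
\begin{equation}\label{eq:key}
\osc_J(\bS-\Lambda\bPsi)\leq\eta_T\,w(J),\qquad\text{with}\quad
\eta_T=\OO_{\PP}(1),\quad\EE w(J)\leq C\sqrt{1+|J|}.
\end{equation}
Since $\bS_0-\Lambda_0\bPsi=0$, the choice $J=[0,T]$ proves \eqref{eq:tent}. If $b'=b''$, the first coordinate of $\Lambda_t\bPsi$ is $\Lambda_t\psi$, which has maximum $T(\psi\vee0)$ and minimum $T(\psi\wedge0)$.
\proofend

\begin{Rem}
By \eqref{eq:three}, $\bI_T/T\stoch\overline{\bI}:=\rho\bI(\btheta')+(1-\rho)\bI(\btheta'')$. Thus \eqref{eq:tent} yields $T^{-1/2}\hbcM^{(T)}_\rho\stoch\overline{\bI}^{-1/2}\bPsi$, and the limit is nonzero under $\mathrm H_{\mathrm A}$. The two-sided test on both coordinates is therefore consistent against every change, including a simultaneous change of $a$ and $b$. A test on one coordinate is consistent whenever that coordinate of $\overline{\bI}^{-1/2}\bPsi$ is nonzero and, in the one-sided case, has the sign being tested.
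\end{Rem}

\section{Estimation of the change point}

For a unit vector $\bz\in\RR^2$, let $\htau_T(\bz)$ be the first point at which the continuous function $t\mapsto\bz^\top\bS_t$ attains its maximum over $[0,T]$. The estimator of \citet{PS} for a downward change in $a$ is $\htau_T(\bone_1)$, the first maximum point of $\hM^{(T)}$.

\begin{Thm}\label{thm:cp}
If $\bz^\top\bPsi>0$, then
\[
\htau_T(\bz)-\rho T=\OO_{\PP}(1).
\]
In particular, when $b'=b''$, this holds for the first maximum point of $\hM^{(T)}$ if $a'>a''$, and for its first minimum point if $a'<a''$.
\end{Thm}

\noindent{\bf Proof.}
Write $\htau:=\htau_T(\bz)$, $\Delta:=|\htau-\tau|$ and $\omega(r):=w([\tau-r,\tau+r]\cap[0,T])$. We have $\bz^\top\bS_{\htau}\geq\bz^\top\bS_\tau$. Also $\Lambda_\tau-\Lambda_{\htau}\geq\Delta$, since both slopes of $\Lambda$ exceed $1$ in absolute value. Hence, by \eqref{eq:key},
\begin{equation}\label{eq:basic}
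(\bz^\top\bPsi)\,\Delta\leq\bz^\top(\bS_{\htau}-\Lambda_{\htau}\bPsi)-\bz^\top(\bS_\tau-\Lambda_\tau\bPsi)\leq\eta_T\,\omega(\Delta).
\end{equation}
Let
\[
Z_T:=\int_1^\infty\omega(r)\,r^{-7/4}\,\dd r.
\]
By \eqref{eq:key}, $\EE Z_T\leq C\int_1^\infty r^{-5/4}\,\dd r$, so $Z_T=\OO_{\PP}(1)$. As $\omega$ is nondecreasing, on the event $\{\Delta\geq1\}$ we have
\[
Z_T\geq\omega(\Delta)\int_\Delta^\infty r^{-7/4}\,\dd r\geq\omega(\Delta)\,\Delta^{-3/4}.
\]
Together with \eqref{eq:basic}, this gives
\[
\Delta\leq1\vee\left(\frac{\eta_TZ_T}{\bz^\top\bPsi}\right)^4=\OO_{\PP}(1).
\]
For the last assertion take $\bz=\pm\bone_1$, and note that $\bone_1^\top\bPsi=\psi$ has the sign of $a'-a''$.
\proofend

\section{Detecting a change in $b$}

Theorems \ref{thm:cons} and \ref{thm:cp} concern the whole vector $\bS$, so a change in $b$ needs no further estimates.

\begin{Thm}
Let $a'=a''$ and $\phi:=(b'-b'')\bone_2^\top\bH\bone_2$. If $b'>b''$, then
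\[
\sup_{0\leq t\leq T}\int_0^t(-X_s)\,\dd\hM^{(T)}_s=T\phi+\OO_{\PP}(T^{1/2})
\qquad\text{and}\qquad\htau_T(\bone_2)-\rho T=\OO_{\PP}(1).
\]
If $b'<b''$, the same holds with the infimum in place of the supremum and $-\bone_2$ in place of $\bone_2$.
\end{Thm}

\noindent{\bf Proof.}
The integral is $\bone_2^\top\bS_t$, and $\bone_2^\top\bPsi=\phi$ has the sign of $b'-b''$. Apply \eqref{eq:tent}, and Theorem \ref{thm:cp} with $\bz=\pm\bone_2$.
\proofend

\medskip
This contains Theorem 7.1 of \citet{PS}, read as in Remark \ref{rem:sign} when $\phi<0$.

\section{Details of the proofs}\label{sec:details}

It remains to prove Proposition \ref{pro:osc}. On each of the intervals $[0,\tau]$ and $[\tau,T]$, with the parameters in force there, It\^o's formula gives
\begin{equation}\label{eq:Ito}
\dd(X_t^k)=k\bigl(\alpha_kX_t^{k-1}-bX_t^k\bigr)\,\dd t+k\,\dd N^{(k)}_t,\qquad k\in\NN.
\end{equation}
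We first record the standard moment bound. Recall that $X_0$ is bounded.

\begin{Lem}\label{lem:mom}
For each $k\in\NN$ there is a constant $C$ such that $\EE X_t^k\leq C$ whenever $0\leq t\leq T$.
\end{Lem}

\noindent{\bf Proof.}
Let $\kappa:=(b'\wedge b'')/2$. For both sets of parameters, $k(\alpha_kx^{k-1}-bx^k)\leq C-\kappa x^k$ for all $x\geq0$. By \eqref{eq:Ito},
\[
\ee^{\kappa t}X_t^k\leq X_0^k+\frac C\kappa\,\ee^{\kappa t}+k\int_0^t\ee^{\kappa s}\,\dd N^{(k)}_s.
\]
Stop along a localizing sequence for the last term, take expectations and apply Fatou's lemma. The result is $\EE X_t^k\leq\EE X_0^k+C/\kappa$.
\proofend

\medskip
\noindent{\bf Proof of Proposition \ref{pro:osc}.}
Let $J=[s,u]\subset[0,T]$. By Doob's $L^2$ inequality and Lemma \ref{lem:mom},
\[
\EE\bigl(\osc_JN^{(k)}\bigr)\leq2\EE\sup_{t\in J}\bigl|N^{(k)}_t-N^{(k)}_s\bigr|
\leq4\sigma\left(\int_J\EE X_t^{2k-1}\,\dd t\right)^{1/2}\leq C\sqrt{|J|}.
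\]
So $N^{(k)}$ is diffusive.

For $A^{(k)}$ we use induction on $k$, starting from $A^{(0)}=0$. If $\tau\in J$, the oscillation over $J$ is at most the sum of those over $[s,\tau]$ and $[\tau,u]$. We may therefore assume that $J$ lies in $[0,\tau]$ or in $[\tau,T]$, and we use the parameters of that interval. By \eqref{eq:m}, the drift in \eqref{eq:Ito} equals
\[
k\alpha_k(X_t^{k-1}-m_{k-1})-kb(X_t^k-m_k).
\]
The function $y(t):=A^{(k)}_t-A^{(k)}_s$ has derivative $\dot y(t)=X_t^k-m_k$ on $J$. Integrating \eqref{eq:Ito} from $s$ to $t$ thus yields
\[
\dot y(t)+kb\,y(t)=f(t):=X_s^k-m_k+k\alpha_k\bigl(A^{(k-1)}_t-A^{(k-1)}_s\bigr)+k\bigl(N^{(k)}_t-N^{(k)}_s\bigr).
\]
Since $y(s)=0$, we have $y(t)=\int_s^t\ee^{-kb(t-r)}f(r)\,\dd r$, and so $\sup_J|y|\leq(kb)^{-1}\sup_J|f|$. Consequently,
\[
\osc_JA^{(k)}\leq\frac2{kb}\Bigl(X_s^k+m_k+k\alpha_k\osc_JA^{(k-1)}+k\osc_JN^{(k)}\Bigr).
\]
By Lemma \ref{lem:mom}, the induction hypothesis and the bound for $N^{(k)}$, the right side has expectation at most $C\sqrt{1+|J|}$.
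\proofend

\end{document}
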